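# An exact least-squares penalty method for linear-quadratic control problems and its dependence on the Lagrange multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element approximations of quadratic control problems with a well-posed linear state equation. Known quasi-optimal estimates for least-squares methods involve the sum of the best approximation error $E$ of the state and control and the best approximation error $F$ of the multiplier. Their constants or norms degenerate as the cost of the control vanishes. We define a two-step penalty method whose error in the energy norm is at most $15E+6\sqrt{EF}$ and whose state residual is at most $4E$. Arbitrary conforming spaces and convex control constraints are allowed. The method requires a bound for one stability constant and one evaluation of a residual norm for the adjoint equation. Without control constraints, $\sqrt{EF}$ can be replaced by a spectral quantity $\omega(E,F)\le\sqrt{EF}$. In that case, for general linear terms in the cost and a multiplier approximated in the discrete state space, we prove a matching lower bound: for all fixed operators and proper subspaces, $E+\omega(E,F)$ is, up to absolute constants, the smallest worst-case error attainable from the discrete loads.

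**Key words.** Optimal control, least-squares finite element methods, exact penalties, quasi-optimality, lower bounds

**AMS subject classifications.** 65N30, 65N15, 49M25, 49M41

## 1. Introduction

A control problem governed by a partial differential equation asks for a state and a control. Most numerical methods also compute a Lagrange multiplier, and their accuracy is then limited by how well this auxiliary function can be approximated. We determine how much of this dependence is necessary for linear state equations and quadratic cost functionals.

Bochev and Gunzburger [2] compared seven discretizations of such problems. Their Method 5 constrains the cost by a least-squares form of the state equation, perturbs the optimality system with a parameter $\epsilon$, discretizes, and eliminates the multiplier. It yields a symmetric, positive definite system, needs no discrete inf-sup condition, and does not lock. Their main result [2, Theorem 6.1] bounds its error by

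$$C(\epsilon+E+F).\tag{1.1}$$

Here $E$ is the best approximation error of the state and control, and $F$ is that of the multiplier. The constant depends on the coercivity constant $K_2$ of the control cost, i.e., on the regularization parameter.

Other quasi-optimal estimates are also additive in $E$ and $F$. Least-squares methods for the whole optimality system were analyzed in [3]. Gantner and Stevenson [10] treat the unperturbed least-squares constrained system and obtain a constant of order $K_2^{-1}$. For inf-sup stable Galerkin methods, Gaspoz, Kreuzer, Veeser, and Wollner [11] weight the multiplier by $K_2^{-1/2}$ and obtain a constant of order $K_2^{-1/2}$, which under compactness assumptions becomes independent of $K_2$ as the mesh is refined. The closest result known to us is that of Führer and Karkulik [8, Theorem 7]. It allows arbitrary conforming spaces and convex control constraints, and it holds in a norm in which the adjoint residual has the weight $K_2^{-1/2}$. Constants depending on the regularization also occur in the recent residual minimization analysis [16].

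We construct a method that has the structural advantages of Method 5 and the following further properties. Errors are measured in the energy norm (2.5). The least-squares functional is scaled as in (2.2), and one norm of an adjoint residual is assumed to be available.

- There is no penalty error, and $F$ is replaced by $\sqrt{EF}$, with absolute constants. The state residual is at most $4E$, however poorly the multiplier is approximated. Both bounds allow convex control constraints (Theorem 4.2).
- Without control constraints, the error is bounded by an absolute multiple of $E+\omega(E,F)$, where $\omega$ is defined by a matrix eigenvalue problem. For the multiplier space of Method 5 and general data, no procedure based on the discrete loads has a better worst-case bound, apart from an absolute factor. This is true for each fixed choice of operators and proper subspaces (Theorem 5.1).
- The methods of [2, 3, 8, 10, 11], with parameters fixed in advance, do not satisfy the bound $C(E+\sqrt{EF})$ uniformly, even for $K_2=1$ (Proposition 5.2). In an example with elements of degree $k$ and a singularity exponent $\gamma\in(0,\frac12)$, the new method has order at least $k-\gamma$, whereas the Galerkin method and Method 5 have order at most $2\gamma$ (§5.3).

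Several ingredients are classical. The smooth part of our functional is a penalty function of Fletcher's type [7]; see [5] for its use with differential equation constraints. Correcting a cost by a residual weighted with a discrete adjoint is the idea of [1, 13], and residual majorants of the cost appear in [9]. Unsquared exact penalties go back to [15] and give square-root error bounds in regularization theory [4]. For the Stokes equations, balancing primal and dual approximation errors through an augmentation parameter is studied a priori in [12]. Control constraints are handled as in [6], and the use of two indistinguishable data sets is standard in optimal recovery [14]. Our contributions are the computable choice of the penalty weight, the resulting estimates, and the matching lower bound.

Section 2 fixes the problem, and §3 describes two approximations of the multiplier. The method is defined and analyzed in §4. Lower bounds are proved in §5, and §6 compares the methods and records the limitations of the results.

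## 2. The control problem and its energy norm

Let $\Phi$, $\Theta$, and $\Lambda$ be real Hilbert spaces. Throughout, we assume that

$$\begin{cases}a_1\text{ is a bounded, symmetric, nonnegative bilinear form on }\Phi,\\ a_2\text{ is a bounded, symmetric bilinear form on }\Theta,\ \ a_2(\nu,\nu)\ge K_2\|\nu\|_\Theta^2,\ \ K_2>0,\\ B_1:\Phi\to\Lambda^*\text{ is an isomorphism and }B_2:\Theta\to\Lambda^*\text{ is bounded},\\ D:\Lambda\to\Lambda^*\text{ is bounded, self-adjoint, and coercive.}\end{cases}\tag{2.1}$$

These conditions follow from the hypotheses of [2, Theorem 6.1]. We write $A_i$ for the operator of $a_i$ and $|\cdot|_i$ for the associated seminorm. On $\Lambda$ and $\Lambda^*$ we use the mutually dual norms

$$\|\psi\|^2=\langle D\psi,\psi\rangle,\qquad \|r\|^2=(r,r),\quad\text{where }(r,r')=\langle r,D^{-1}r'\rangle .$$

We also assume throughout that $D$ is scaled so that

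$$|w|_1\le\|B_1w\|\qquad\forall\,w\in\Phi.\tag{2.2}$$

This can always be arranged by multiplying $D$ by a positive number, since $\|D\|\,\|A_1\|\,\|B_1^{-1}\|^2\le1$ in the original norms is sufficient. The scaling does not involve $a_2$, $B_2$, or the discretization.

Let $U=\Phi\times\Theta$. For $v=(v_1,v_2)$ and $y=(y_1,y_2)$ in $U$, set

$$a(v,y)=a_1(v_1,y_1)+a_2(v_2,y_2),\qquad |v|^2=a(v,v),\qquad Bv=B_1v_1+B_2v_2 .$$

The data are $g\in\Lambda^*$ and a functional $\ell(v)=\langle f,v_1\rangle+\langle s,v_2\rangle$ with $f\in\Phi^*$ and $s\in\Theta^*$. Given a nonempty, closed, convex set $\Theta_{ad}\subseteq\Theta$, the control problem is

$$\min_{v\in\Phi\times\Theta_{ad}}\ \mathcal J(v)=\tfrac12a(v,v)-\ell(v)\qquad\text{subject to}\qquad Bv=g.\tag{2.3}$$

Up to a constant in $\mathcal J$, the problem of [2] has $\Theta_{ad}=\Theta$ and the *tracking data* $f=A_1\widehat\phi$, $s=0$. General $f$ and $s$ appear in [2, §4.2.1].

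Eliminating the state leaves a continuous, strongly convex functional of the control. Hence (2.3) has a unique solution $u=(\phi,\theta)$. Among the pairs in $\Phi\times\Theta_{ad}$ with $Bu=g$, it is characterized by the existence of $\lambda\in\Lambda$ and $\xi\in\Theta^*$ such that

$$\begin{cases}a(u,v)+\langle Bv,\lambda\rangle-\ell(v)=\langle\xi,v_2\rangle&\forall\,v\in U,\\ \langle\xi,\nu-\theta\rangle\ge0&\forall\,\nu\in\Theta_{ad}.\end{cases}\tag{2.4}$$

We equip $U$ with the *energy inner product and norm*

$$(v,y)_U=a(v,y)+(Bv,By),\qquad\|v\|_U^2=|v|^2+\|Bv\|^2.\tag{2.5}$$

Since $v_1=B_1^{-1}(Bv-B_2v_2)$, there is a constant $c$, independent of $K_2$, for which

$$\|v\|_U\le c\big(\|v_1\|_\Phi+\|v_2\|_\Theta\big),\qquad\|v_1\|_\Phi+\|v_2\|_\Theta\le c\big(1+K_2^{-1/2}\big)\|v\|_U.\tag{2.6}$$

Also, by (2.2),

$$\|(w,0)\|_U\le\sqrt2\,\|B_1w\|\qquad\forall\,w\in\Phi.\tag{2.7}$$

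Let $\Phi^h\subseteq\Phi$ and $\Theta^h\subseteq\Theta$ be arbitrary finite-dimensional subspaces, and let $\Theta^h_{ad}\subseteq\Theta^h\cap\Theta_{ad}$ be nonempty, closed, and convex. Put $U^h=\Phi^h\times\Theta^h$ and $U^h_{ad}=\Phi^h\times\Theta^h_{ad}$. The best approximation error $E\ge0$ of the state and control is defined by

$$E^2=\min_{v\in U^h_{ad}}\Big(\|v-u\|_U^2+\langle\xi,v_2-\theta\rangle\Big).\tag{2.8}$$

The second term is nonnegative and is the usual one for variational inequalities [6, 8]. By the *unconstrained case* we mean $\Theta_{ad}=\Theta$ and $\Theta^h_{ad}=\Theta^h$. Then $\xi=0$, and $E$ is the distance from $u$ to $U^h$.

## 3. Least-squares approximations of the multiplier

For $\chi\in\Phi$, let $\lambda(\chi)$ solve the adjoint equation $B_1^*\lambda(\chi)=f-A_1\chi$, so that $\lambda=\lambda(\phi)$. We need an affine map $\lambda^h:\Phi\to\Lambda$ and an error estimator $\mathcal F:\Phi\to[0,\infty)$ such that, for all $\chi,\chi'\in\Phi$,

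$$\begin{cases}\|\lambda(\chi)-\lambda^h(\chi)\|\le\mathcal F(\chi),\\ \|\lambda^h(\chi)-\lambda^h(\chi')\|\le|\chi-\chi'|_1,\\ |\mathcal F(\chi)-\mathcal F(\chi')|\le|\chi-\chi'|_1.\end{cases}\tag{3.1}$$

We then set

$$F=\mathcal F(\phi).$$

In both of the following constructions, $F$ is a best approximation error and no discrete stability condition is needed.

### 3.1. Approximation in the state space

The first construction uses the multiplier space of Method 5. Write $\lambda(\chi)=D^{-1}B_1\mu(\chi)$. Then $\mu=\mu(\phi)\in\Phi$ is the multiplier of [2, Theorem 6.1]. Define $\mu^h(\chi)\in\Phi^h$ by

$$(B_1\mu^h(\chi),B_1w)=\langle f-A_1\chi,w\rangle\qquad\forall\,w\in\Phi^h,\tag{3.2}$$

and let

$$\lambda^h(\chi)=D^{-1}B_1\mu^h(\chi),\qquad\mathcal F(\chi)=\sup_{0\ne w\in\Phi}\frac{\langle f-A_1\chi,w\rangle-(B_1\mu^h(\chi),B_1w)}{\|B_1w\|}.\tag{3.3}$$

**PROPOSITION 3.1.** *The choice (3.3) satisfies (3.1), and*

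$$F=\min_{w\in\Phi^h}\|B_1(\mu-w)\|\le\|\lambda\|.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\Lambda$ onto $D^{-1}B_1\Phi^h$. By (3.2), $\lambda^h(\chi)=\Pi\lambda(\chi)$. Since $B_1$ is onto, $\mathcal F(\chi)=\|\lambda(\chi)-\Pi\lambda(\chi)\|$. Moreover, (2.2) gives

$$\|\lambda(\chi)-\lambda(\chi')\|=\sup_{w\neq0}\frac{a_1(\chi'-\chi,w)}{\|B_1w\|}\le|\chi-\chi'|_1 .$$

All assertions follow because $\Pi$ and its complement have norm at most one. □

### 3.2. Approximation through a first-order adjoint system

The estimator (3.3) is a dual norm. Dual norms can be avoided when the adjoint equation has its own least-squares formulation.

Let $\Psi$ and $Y$ be Hilbert spaces. Let $T:\Phi\to Y$ and $I:\Psi\to\Lambda$ be bounded, let $G:\Psi\to Y$ be an isomorphism, and let $N:Y\to Y$ be bounded, self-adjoint, and nonnegative. Suppose that, for some $y_f\in Y$ and all $\chi,w\in\Phi$ and $\psi\in\Psi$,

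$$\langle B_1w,I\psi\rangle=(Tw,G\psi)_Y,\qquad a_1(\chi,w)=(NT\chi,Tw)_Y,\qquad\langle f,w\rangle=(y_f,Tw)_Y.\tag{3.4}$$

This includes the framework of [8, §2.2], in which $Y=\Lambda$ is a product of $L^2$ spaces. That framework covers second-order elliptic, Stokes, and space-time parabolic problems.

Let $c_*>0$ satisfy $\|I\psi\|\le c_*\|G\psi\|_Y$ for all $\psi$. Multiplying $D$ by a small number, we can arrange that $c_*^2\|N\|\le1$. For any finite-dimensional subspace $\Psi^h\subseteq\Psi$, let $p^h(\chi)$ minimize $\|G\psi+NT\chi-y_f\|_Y$ over $\psi\in\Psi^h$, and set

$$\lambda^h(\chi)=Ip^h(\chi),\qquad\mathcal F(\chi)=c_*\|Gp^h(\chi)+NT\chi-y_f\|_Y.\tag{3.5}$$

**PROPOSITION 3.2.** *Assume (3.4) and $c_*^2\|N\|\le1$. Then (3.5) satisfies (3.1). With $p=G^{-1}(y_f-NT\phi)$, we have $\lambda=Ip$ and $F=c_*\min_{\psi\in\Psi^h}\|G(p-\psi)\|_Y$.*

*Proof.* By (3.4), $\lambda(\chi)=IG^{-1}(y_f-NT\chi)$. This gives the first line of (3.1) and the formula for $F$. The element $Gp^h(\chi)$ is the orthogonal projection of $y_f-NT\chi$ onto $G\Psi^h$. The other two lines therefore follow from $c_*\|NTw\|_Y\le c_*\|N\|^{1/2}|w|_1\le|w|_1$. □

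## 4. Methods based on exact penalization

For $\eta\ge0$ and $v\in U$, define

$$\mathcal J_\eta(v)=\mathcal J(v)+\langle Bv-g,\lambda^h(v_1)\rangle+5\|Bv-g\|^2+\eta\|Bv-g\|.\tag{4.1}$$

The last norm is not squared. Let $L$ be the linear part of $\lambda^h$, and introduce the symmetric form

$$q(v,y)=a(v,y)+\langle Bv,Ly_1\rangle+\langle By,Lv_1\rangle+10(Bv,By).$$

**LEMMA 4.1.** *Assume (3.1), and let $\delta=\lambda-\lambda^h(\phi)$. Then $\|\delta\|\le F$ and, for all $e\in U$,*

$$\mathcal J_\eta(u+e)-\mathcal J(u)=\tfrac12q(e,e)+\langle\xi,e_2\rangle-\langle Be,\delta\rangle+\eta\|Be\|,\tag{4.2}$$

$$\tfrac12|e|^2+8\|Be\|^2\le q(e,e)\le11\|e\|_U^2.\tag{4.3}$$

*Consequently, $\mathcal J_\eta$ has a unique minimizer $u^h_\eta=(\phi^h_\eta,\theta^h_\eta)$ in $U^h_{ad}$. Its error $e=u^h_\eta-u$ and residual $R=\|Be\|$ satisfy*

$$\tfrac14|e|^2+4R^2+(\eta-F)R\le\tfrac{11}2E^2+(\eta+F)E.\tag{4.4}$$

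*Proof.* The bound on $\delta$ is the first line of (3.1). By (2.4),

$$\mathcal J(u+e)-\mathcal J(u)=\tfrac12|e|^2+\langle\xi,e_2\rangle-\langle Be,\lambda\rangle .$$

Since $B(u+e)-g=Be$ and $\lambda^h(\phi+e_1)=\lambda^h(\phi)+Le_1$, we obtain (4.2).

By (3.1), $2|\langle Be,Le_1\rangle|\le2|e|\,\|Be\|$. This is at most $\frac12|e|^2+2\|Be\|^2$ and also at most $\|e\|_U^2$, which proves (4.3). Thus $\mathcal J_\eta$ is continuous and strongly convex, and it has a unique minimizer in $U^h_{ad}$.

Let $u+d$ attain the minimum in (2.8). Insert (4.2) on both sides of $\mathcal J_\eta(u^h_\eta)\le\mathcal J_\eta(u+d)$. Both $\langle\xi,e_2\rangle$ and $\langle\xi,d_2\rangle$ are nonnegative, and $\|Bd\|\le\|d\|_U\le E$. Hence (4.3) yields (4.4). □

### 4.1. The quadratic functional

The choice $\eta=0$ already removes the penalty error from (1.1) and gives absolute constants in the energy norm. It does not require evaluating $\mathcal F$.

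**THEOREM 4.1.** *Let (2.1), (2.2), and (3.1) hold. Then*

$$\|u-u^h_0\|_U\le5E+F,\qquad|u-u^h_0|\le5E+\tfrac12F.\tag{4.5}$$

*Proof.* Take $\eta=0$ in (4.4). Using $FR\le\frac{15}4R^2+\frac1{15}F^2$, we get

$$\|e\|_U^2\le22E^2+4EF+\tfrac4{15}F^2\le(5E+F)^2 .$$

Using instead $FR\le4R^2+\frac1{16}F^2$, we get $|e|^2\le22E^2+4EF+\frac14F^2\le(5E+\frac12F)^2$. □

### 4.2. The two-step method

The factor $\frac12$ in (4.5) allows us to estimate $F$ from the computed state $\phi^h_0$. Fix a tolerance $\kappa\ge1$. The method is as follows.

> *Step 1.* Compute the minimizer $u^h_0$ of $\mathcal J_0$ over $U^h_{ad}$.
>
> *Step 2.* Choose any $\eta$ with
> $$4\mathcal F(\phi^h_0)\le\eta\le4\kappa\,\mathcal F(\phi^h_0),\tag{4.6}$$
> and let $u^h=(\phi^h,\theta^h)$ be the minimizer of $\mathcal J_\eta$ over $U^h_{ad}$.

If $\mathcal F(\phi_0^h)$ is evaluated exactly, we may take $\kappa=1$. Larger values permit any reliable and efficient substitute.

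Two quantities that do not depend on the data enter the result. The first measures how well the states generated by discrete controls can be approximated:

$$\rho=\sup_{\nu\in\Theta^h,\ |\nu|_2\le1}\ \min_{w\in\Phi^h}\|B_1w+B_2\nu\|.$$

For the second, let $\{z_i\}$ be a $U$-orthonormal basis of $U^h$ satisfying

$$(Bz_i,By)=\sigma_i^2\,(z_i,y)_U\qquad\forall\,y\in U^h,\qquad0\le\sigma_i\le1.\tag{4.7}$$

The vectors $Bz_i$ are mutually orthogonal, and $\|Bz_i\|=\sigma_i$. Define

$$\omega(E,F)=\max_{i:\ \sigma_i>0}\ \min\Big\{\sigma_iF,\ \frac E{\sigma_i}\Big\},\tag{4.8}$$

with $\omega=0$ if no $\sigma_i$ is positive. This function is nondecreasing in both arguments, and $\omega(E,F)\le\min\{F,\sqrt{EF}\}$.

**THEOREM 4.2.** *Let (2.1), (2.2), and (3.1) hold, and let $\eta$ satisfy (4.6). Then*

$$\|B_1\phi^h+B_2\theta^h-g\|\le4E,\tag{4.9}$$

$$\|u-u^h\|_U\le\sqrt\kappa\,\big(15E+6\sqrt{EF}\,\big),\tag{4.10}$$

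$$\|u-u^h\|_U\le\kappa\,\big(280E+28\rho F\big),\tag{4.11}$$

*and $\|\lambda-\lambda^h(\phi^h)\|\le F+\|u-u^h\|_U$. In the unconstrained case, we also have*

$$\|u-u^h\|_U\le\kappa\,\big(79E+15\,\omega(E,F)\big).\tag{4.12}$$

*Proof.* The multiplier estimate is immediate from (3.1). Let $e=u^h-u$ and $R=\|Be\|$, and let $u+d$ attain the minimum in (2.8).

*The size of the weight.* By (3.1) and (4.5), $|\mathcal F(\phi^h_0)-F|\le5E+\frac12F$. Together with (4.6), this gives

$$F\le\tfrac12\eta+10E,\qquad\eta\le\kappa(6F+20E).\tag{4.13}$$

Inserting the first inequality on both sides of (4.4), we find

$$\tfrac14|e|^2+4R^2-10ER+\tfrac12\eta R\le\tfrac{31}2E^2+\tfrac32\eta E.\tag{4.14}$$

*Proof of (4.9).* If $R>4E$, then $4R^2-10ER>24E^2$ and $\frac12\eta R\ge2\eta E$. This contradicts (4.14).

*Proof of (4.10).* Since $10ER\le\frac{15}4R^2+\frac{20}3E^2$, (4.14) and (4.13) imply

$$\|e\|_U^2\le89E^2+6\eta E\le\kappa(209E^2+36EF).$$

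This proves (4.10). For later use we record the consequences

$$\|e\|_U\le\kappa(18E+3F),\qquad F+\eta\le\kappa(20E+7F).\tag{4.15}$$

*A first-order condition.* Suppose that $u^h+y\in U^h_{ad}$. Then $\mathcal J_\eta(u^h+ty)\ge\mathcal J_\eta(u^h)$ for $0<t\le1$. Apply (4.2), use $\|B(e+ty)\|-\|Be\|\le t\|By\|$, divide by $t$, and let $t\to0$. The result is

$$q(e,y)+\langle\xi,y_2\rangle+(F+\eta)\|By\|\ge0.\tag{4.16}$$

*Proof of (4.11).* If $\rho>1$, the claim follows from (4.15), and if $\|e\|_U\le E$ it is trivial. Assume therefore that $\rho\le1$ and $\|e\|_U>E$.

Choose $w\in\Phi^h$ so that $B_1w$ is the orthogonal projection of $B(d-e)$ onto $B_1\Phi^h$. By (4.9), $\|B_1w\|\le5E$. Hence, by (2.7), $d'=d-(w,0)$ satisfies $\|d'\|_U\le9E$.

Let $y=d'-e$. Then $y\in U^h$ and $u^h+y=u+d'\in U^h_{ad}$. Since $By$ is orthogonal to $B_1\Phi^h$,

$$\|By\|=\min_{w'\in\Phi^h}\|B_1w'+B_2y_2\|\le\rho\,|d_2-e_2|_2\le2\rho\|e\|_U.$$

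Moreover, $\langle\xi,y_2\rangle\le\langle\xi,d_2\rangle\le E^2\le E\|e\|_U$. By (4.3) and the Cauchy–Schwarz inequality for $q$, we have $q(e,d')\le99E\|e\|_U$. Thus (4.16) gives

$$\tfrac12\|e\|_U^2\le q(e,e)\le\big(100E+2\rho(F+\eta)\big)\|e\|_U .$$

Now (4.11) follows from (4.15) and $\rho\le1$.

*Proof of (4.12).* In the unconstrained case, (4.16) applied to $\pm y$ gives $|q(e,y)|\le(F+\eta)\|By\|$ for all $y\in U^h$. We have

$$(e,y)_U=q(e,y)-\langle Be,Ly_1\rangle-9(Be,By)-\langle By,Le_1\rangle .$$

Using (3.1), (4.9), and (4.15), we conclude that

$$|(e,y)_U|\le40E\|y\|_U+\kappa(38E+10F)\|By\|\qquad\forall\,y\in U^h.\tag{4.17}$$

Here $d$ is orthogonal to $U^h$, and $e-d\in U^h$. Write $e-d=z'+z''$, where $z'$ is a combination of the $z_i$ with $\sigma_i^2F\le E$, and $z''$ is a combination of the remaining ones.

For the first group, $\sigma_i\le1$ and $\sigma_iF\le\omega(E,F)$. Hence $\|Bz'\|\le\|z'\|_U$ and $F\|Bz'\|\le\omega(E,F)\|z'\|_U$. Since $\|z'\|_U^2=(e,z')_U$, (4.17) yields

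$$\|z'\|_U\le\kappa\big(78E+10\,\omega(E,F)\big).$$

If the second group is nonempty, let $\sigma$ be its smallest $\sigma_i$. Then $\sigma>0$ and $E/\sigma\le\omega(E,F)$. By the orthogonality of the $Bz_i$ and (4.9),

$$\|z''\|_U\le\frac{\|Bz''\|}\sigma\le\frac{\|B(e-d)\|}\sigma\le\frac{5E}\sigma\le5\,\omega(E,F).$$

Adding these two bounds and $\|d\|_U=E$ proves (4.12). □

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.2 and with the choice (3.3), there is a constant $c$, independent of $K_2$, the data, and the subspaces, such that*

$$\|\phi-\phi^h\|_\Phi+\|\theta-\theta^h\|_\Theta\le c\sqrt\kappa\,\big(1+K_2^{-1/2}\big)\big(E+\sqrt{EF}\,\big),$$

$$\|\mu-\mu^h(\phi^h)\|_\Phi\le c\sqrt\kappa\,(E+F).$$

*In particular, $u^h=u$ whenever $u\in U^h_{ad}$. For a fixed problem and fixed $\kappa$, we have $u^h\to u$ along any sequence of discretizations for which $E\to0$.*

*Proof.* Combine Theorem 4.2 with (2.6), the invertibility of $D^{-1}B_1$, and $F\le\|\lambda\|$. □

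**REMARK 4.1.** The corollary is stated in the norms of [2, Theorem 6.1]. If $E=O(h^k)$ and $F=O(h^m)$ with $m<k$, it raises the guaranteed order for the state and control from $m$ to $(k+m)/2$. Convergence does not require the spaces to approximate the multiplier at all.

**REMARK 4.2.** In the setting of [8], with the choice (3.5), the bound of [8, Theorem 7] is equivalent to

$$\min_{v\in U^h_{ad}}\Big(\|v-u\|_U^2+\langle\xi,v_2-\theta\rangle+K_2^{-1}\mathcal F(v_1)^2\Big)^{1/2}.$$

Since $F\le\mathcal F(v_1)+\|v-u\|_U$, this is at least a fixed multiple of $E+F$ when $K_2\le1$. Thus, for the state and control, (4.10) is never weaker, up to constants. The norm in [8] also contains the weighted adjoint residual, whereas we bound the multiplier error without that weight.

### 4.3. The discrete systems

Step 2 can be carried out with quadratic functionals only. For $t\ge0$, let $v_t$ minimize

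$$\mathcal J_0(v)+\tfrac t2\|Bv-g\|^2\tag{4.18}$$

over $U^h_{ad}$, and put $R_t=\|Bv_t-g\|$. If $\eta=0$ or $R_0=0$, then $u^h_\eta=u^h_0$ and nothing remains to be computed.

**PROPOSITION 4.1.** *Under the hypotheses of Theorem 4.2, suppose that $\eta>0$ and $R_0>0$. Let $t_j=2^j\eta/R_0$ for $j=0,1,\dots$.*

*(i) If $j$ is the first index with $t_jR_{t_j}\ge\eta$, then $v_{t_j}$ satisfies the conclusions of Theorem 4.2 with $2\kappa$ in place of $\kappa$.*

*(ii) If $R_{\min}=\min_{v\in U^h_{ad}}\|Bv-g\|$, understood as an infimum, is positive, then such an index exists and $j\le\lceil\log_2(R_0/R_{\min})\rceil$.*

*(iii) If $t>0$ and $tR_t\le\eta$, then $\|v_t-u^h_\eta\|_U\le\eta/\sqrt t$. Hence, if no such index exists, $v_{t_j}$ converges geometrically to $u^h_\eta$.*

*Proof.* For $v\in U^h_{ad}$, convexity and the first-order condition for (4.18) give

$$\mathcal J_0(v)-\mathcal J_0(v_t)\ge-t\big(Bv_t-g,\,B(v-v_t)\big)\ge-tR_t\big(\|Bv-g\|-R_t\big).$$

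Therefore $v_t=u^h_{\eta'}$ with $\eta'=tR_t$. Comparing the minima of (4.18) for two values of $t$ shows that $R_t$ is nonincreasing. It follows that $t_0R_{t_0}\le\eta$ and $t_{j+1}R_{t_{j+1}}\le2t_jR_{t_j}$. At the index in (i) we thus have $\eta\le\eta'\le2\eta$, which proves (i). Part (ii) follows from $R_t\ge R_{\min}$.

If $\eta'=tR_t\le\eta$, then

$$\mathcal J_\eta(v_t)=\mathcal J_{\eta'}(v_t)+(\eta-tR_t)R_t\le\mathcal J_{\eta'}(u^h_\eta)+\frac{\eta^2}{4t}\le\mathcal J_\eta(u^h_\eta)+\frac{\eta^2}{4t}.$$

By strong convexity and (4.3), $\mathcal J_\eta(v_t)-\mathcal J_\eta(u^h_\eta)\ge\frac14\|v_t-u^h_\eta\|_U^2$. This proves (iii). □

In the unconstrained case, minimizing (4.18) amounts to solving a symmetric, positive definite system for the state and control alone. By (4.3), its eigenvalues relative to the Gram matrix of $(\cdot,\cdot)_U$ lie in $[\frac12,11+t]$. For Step 1, the relative condition number is at most $22$.

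For the choice (3.3), the system uses only matrices that already occur in [2]. Let $\mathbb A_1,\mathbb A_2,\widetilde{\mathbb B}_1,\widetilde{\mathbb B}_2,\mathbb C$ represent $a_1$, $a_2$, $B_1^*D^{-1}B_1$, $B_1^*D^{-1}B_2$, $B_2^*D^{-1}B_2$. Let $\vec f,\vec s,\vec g_i$ represent $f$, $s$, $B_i^*D^{-1}g$. Put

$$\tau=10+t,\qquad\mathbb S=\widetilde{\mathbb B}_1^{-1}\widetilde{\mathbb B}_2,\qquad\vec\phi_g=\widetilde{\mathbb B}_1^{-1}\vec g_1 .$$

Write $v=\bar v+(w,0)$, where $\bar v_1\in\Phi^h$ is the least-squares state for the control $v_2$. By (3.2), the functional (4.18) equals

$$\mathcal J(\bar v)+\tfrac\tau2\|B\bar v-g\|^2+\tfrac12\big(\tau\|B_1w\|^2-|w|_1^2\big).$$

By (2.2), its minimizer has $w=0$. Hence $\vec\phi=\vec\phi_g-\mathbb S\vec\theta$, where

$$\Big(\mathbb A_2+\mathbb S^T\mathbb A_1\mathbb S+\tau\big(\mathbb C-\widetilde{\mathbb B}_2^T\mathbb S\big)\Big)\vec\theta=\vec s+\mathbb S^T\big(\mathbb A_1\vec\phi_g-\vec f\,\big)+\tau\big(\vec g_2-\mathbb S^T\vec g_1\big).$$

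The least-squares functional thus acts as a constraint and as a penalty at the same time.

## 5. Lower bounds

Throughout this section we consider the unconstrained case, and $F$ is as in Proposition 3.1.

### 5.1. Optimality for fixed operators and subspaces

Fix $a_1,a_2,B_1,B_2,D,\Phi^h$, and $\Theta^h$. A *procedure* is any map $\mathcal P$, linear or not, from the data $(\ell,g)$ to $U^h$. We say that it is *based on the discrete loads* if

$$\mathcal P(\ell,0)=\mathcal P(-\ell,0)\qquad\text{whenever }\ell\text{ vanishes on }U^h.\tag{5.1}$$

Such a procedure may use complete knowledge of the operators and of $g$, together with the vectors $\vec f$ and $\vec s$. It may also use any numbers that are unchanged when the data change sign, such as $E$, $F$, and $\mathcal F(\phi^h_0)$.

Methods 2–6 of [2] satisfy (5.1), as does the Galerkin method when it is well posed. So does the two-step method with (3.3). Indeed, for the data in (5.1) we have $\mathcal J_\eta(v)=\frac12q(v,v)+\eta\|Bv\|$ on $U^h$, and the output is zero.

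**THEOREM 5.1.** *Let (2.1) and (2.2) hold, and suppose that $\Phi^h\ne\Phi$. For every procedure satisfying (5.1) and all $E_*,F_*\ge0$,*

$$\sup\|u-\mathcal P(\ell,g)\|_U\ge\tfrac16\big(E_*+\omega(E_*,F_*)\big),\tag{5.2}$$

*where the supremum is over all $(\ell,g)\in U^*\times\Lambda^*$ with $E\le E_*$ and $F\le F_*$. For the two-step method with (3.3), the same supremum is at most $79\kappa\,(E_*+\omega(E_*,F_*))$.*

*If $\Theta^h=\Theta$ and $|\cdot|_1$ is a norm on $\Phi$, then (5.2) remains true when only tracking data are admitted.*

*Proof.* The upper bound is (4.12). For the lower bound, denote the supremum by $M$. It suffices to prove that

$$M\ge E_*\qquad\text{and}\qquad M\ge\tfrac15\min\{\sigma_iF_*,E_*/\sigma_i\}\quad\text{whenever }\sigma_i>0,\tag{5.3}$$

because $\max\{E_*,\omega/5\}\ge(E_*+\omega)/6$.

Take $\chi\in\Phi\setminus\Phi^h$, and let $u$ be a multiple of $(\chi,0)$ at distance $E_*$ from $U^h$. For the data $\ell=a(u,\cdot)$ and $g=Bu$, the solution is $u$ and $\lambda=0$. Hence $F=0$, and every output in $U^h$ has error at least $E_*$. This proves the first inequality in (5.3), and also the second when $\sigma_i>\frac12$.

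Now let $0<\sigma=\sigma_i\le\frac12$ and $z=z_i$. We construct an exact solution close to $z$ whose loads vanish.

*The state and control.* Let $P$ be the $U$-orthogonal projection onto $\ker B$, and let $P^\perp$ be its complement. Since $v-(B_1^{-1}Bv,0)\in\ker B$, (2.7) gives

$$\|P^\perp v\|_U\le\sqrt2\,\|Bv\|\qquad\forall\,v\in U.$$

Let $V$ be the span of the $z_j$ with $\sigma_j\le\frac12$, and let $Q$ be the orthogonal projection of $U$ onto $V$. For $y\in V$ we have $\|P^\perp y\|_U\le\|y\|_U/\sqrt2$. Therefore the map $y\mapsto QPy=y-QP^\perp y$ is invertible on $V$. Choose $y\in V$ with $QPy=z$, and set $\bar u=Py$. Then

$$B\bar u=0,\qquad Q\bar u=z,\qquad\|\bar u\|_U\ge1.$$

Put $m=\|P^\perp y\|_U$. Since $y-z=QP^\perp y$, we have $\|y-z\|_U\le m$, and so

$$m\le\|P^\perp z\|_U+\|P^\perp(y-z)\|_U\le\sqrt2\,\sigma+m/\sqrt2 .$$

Thus $m\le5\sigma$. Because $\bar u-z=-(P^\perp y-QP^\perp y)$, it follows that

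$$\|\bar u-z\|_U\le5\sigma.\tag{5.4}$$

*The multiplier.* Let $v\in U^h$. By (4.7), $|(z,v)_U|\le\|Bv\|/\sigma$ and $\|v-Qv\|_U\le2\|Bv\|$. Since $B\bar u=0$ and $\bar u-z$ is orthogonal to $V$,

$$|a(\bar u,v)|=\big|(z,v)_U+(\bar u-z,\,v-Qv)_U\big|\le\Big(\frac1\sigma+10\sigma\Big)\|Bv\|\le\frac5\sigma\|Bv\|.$$

Hence $Bv\mapsto-a(\bar u,v)$ is a well-defined functional on $BU^h$ of norm at most $5/\sigma$. By the Riesz theorem, there is $\bar\lambda\in\Lambda$ with

$$\|\bar\lambda\|\le5/\sigma,\qquad a(\bar u,v)+\langle Bv,\bar\lambda\rangle=0\quad\forall\,v\in U^h.\tag{5.5}$$

*The data.* Let $t=\frac15\min\{\sigma F_*,E_*/\sigma\}$, and define

$$\ell(v)=t\big(a(\bar u,v)+\langle Bv,\bar\lambda\rangle\big)\qquad\forall\,v\in U.$$

By (2.4), the data $(\pm\ell,0)$ have the solutions $\pm t\bar u$ and the multipliers $\pm t\bar\lambda$. By (5.4), $E\le5\sigma t\le E_*$. By Proposition 3.1 and (5.5), $F\le5t/\sigma\le F_*$.

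Since $\ell$ vanishes on $U^h$, the procedure returns the same output for both signs. One of the two errors is therefore at least $t\|\bar u\|_U\ge t$. This completes the proof of (5.3).

*Tracking data.* The data used to prove $M\ge E_*$ are tracking data. In the second construction we may assume $t>0$. If $\Theta^h=\Theta$, then $s=0$, and $f$ lies in the annihilator of $\Phi^h$. If $|\cdot|_1$ is a norm, then $A_1\Phi$ is dense in $\Phi^*$. Its intersection with that annihilator is dense in the annihilator, because the latter is closed and has finite codimension.

For $0<\vartheta<1$, the data $\pm\vartheta f$ satisfy $E<E_*$ and $F<F_*$. We approximate $\vartheta f$ by elements of this intersection, use the continuous dependence of $(u,\lambda)$ on $f$, and then let $\vartheta\to1$. □

### 5.2. Methods with parameters fixed in advance

The methods of [3, 8] use additional load vectors and need not satisfy (5.1). The next result applies to them as well.

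**PROPOSITION 5.2.** *Fix $a_1$, $B_1$, and $D$ satisfying (2.1) and (2.2), with $A_1$ of infinite rank. Fix $\Phi^h$ and finitely many linear functionals $l_1,\dots,l_n$ on $\Phi$. Let $\Theta=\Theta^h=\mathbb R$ and $a_2(\theta,\nu)=K_2\theta\nu$, and consider tracking data with $\widehat\phi\in\Phi$.*

*(i) Let $K_2=1$. For every $C>0$ there are $g$ and $B_2$, with $\|B_2\|\le1$, such that no procedure depending on $\widehat\phi$ only through $l_1(\widehat\phi),\dots,l_n(\widehat\phi)$ has energy error at most $C(E+\sqrt{EF})$ for all $\widehat\phi$.*

*(ii) There are $g$ and $B_2$ such that, for every $K_2>0$, some $\widehat\phi$ gives $\theta=1$, $E=0$, and $F\le K_2$, while Method 5 of [2] returns $\theta^h_\epsilon=0$ for every $\epsilon\ge0$.*

*Proof.* Since $A_1$ has infinite rank, $|\cdot|_1$ does not vanish identically on any subspace of finite codimension. We can therefore choose $w\in\Phi$ with $|w|_1=1$ such that

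$$l_j(w)=0\quad(1\le j\le n),\qquad a_1(w,\chi)=(B_1w,B_1\chi)=0\quad\forall\,\chi\in\Phi^h .$$

For $\beta>0$ and $b\in\mathbb R$, take $B_2\nu=\beta\nu B_1w$, $g=B_1w$, and $\widehat\phi=bw$. The state belonging to the control $\nu$ is $(1-\beta\nu)w$. Minimizing $\frac12(1-\beta\nu-b)^2+\frac12K_2\nu^2$ gives $\theta=\beta(1-b)/(K_2+\beta^2)$. We use two values of $b$.

- For $b=-K_2/\beta^2$, we have $u=(0,1/\beta)$, $E=0$, and $F\le\|\lambda\|\le|\widehat\phi|_1=K_2/\beta^2$.
- For $b=1$, we have $u=(w,0)$, $\lambda=0$, $F=0$, and $E\le\|(w,0)\|_U$.

A procedure as in (i) has the same output in both cases. The error bound in the first case forces this output to be $(0,1/\beta)$. The error in the second case is then at least $1/\beta$, which exceeds $C\|(w,0)\|_U$ for small $\beta$. This proves (i).

For (ii), take the first case with $\beta=1$. Both $\vec f$ and $\vec g_1$ vanish, so the nonsingular system [2, (6.10)] has a zero right-hand side. □

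With parameters fixed in advance, the discretizations in [2, 3, 8, 10, 11] use the target only through finitely many functionals that do not involve $B_2$. Part (i) therefore applies to all of them. It also shows that the evaluation of $\mathcal F$ in Step 2 cannot be replaced by a rule based on $g$ and such functionals alone. Part (ii) shows that the constant in (1.1) cannot be independent of $K_2$.

### 5.3. An example with different orders of convergence

Let $\Phi=\Lambda=H^1_0(0,1)$, and let $A_1=B_1=D$ be the operator of $\int_0^1\phi'\psi'\,dx$. Then (2.2) holds with equality. Let $\Theta=\Theta^h=\mathbb R$ and $a_2(\theta,\nu)=\theta\nu$. Fix $0<\gamma<\frac12$, and let $w$ be the positive multiple of $x^{1/2+\gamma}-x$ with $|w|_1=1$. With $\phi=\sin\pi x$, set

$$B_2\nu=\nu B_1w,\qquad g=B_1(\phi+w),\qquad\widehat\phi=\phi-w .$$

By (2.4), the solution is $u=(\phi,1)$, and $\lambda=-w$. Let $\Phi^h$ consist of the continuous piecewise polynomials of degree $k\ge1$ in $H_0^1(0,1)$ on a uniform mesh of size $h$.

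**PROPOSITION 5.3.** *For this problem, the two-step method with (3.3) satisfies $\|u-u^h\|_U\le C\kappa h^{k-\gamma}$. Method 5 with penalty operator $\widetilde D=B_1$ satisfies $|\theta-\theta^h_\epsilon|\ge ch^{2\gamma}$ for every $\epsilon\ge0$; the value $\epsilon=0$ gives the Galerkin method. The positive constants $c$ and $C$ depend only on $k$ and $\gamma$.*

*Proof.* Let $\pi^h$ be the $a_1$-orthogonal projection onto $\Phi^h$, and let $\delta_h=|w-\pi^hw|_1\le1$. By scaling, the $L^2(0,h)$ distance from $x^{\gamma-1/2}$ to the polynomials of degree at most $k-1$ is a positive multiple of $h^\gamma$. Hence $\delta_h\ge ch^\gamma$.

For $v\in U^h$ we have $\|Bv\|=|v_1+v_2w|_1\ge\delta_h|v_2|$. Consequently $|v_1|_1\le\|Bv\|+|v_2|\le2\|Bv\|/\delta_h$, and $\|v\|_U^2\le6\|Bv\|^2/\delta_h^2$. Thus $\sigma_i\ge\delta_h/\sqrt6$ for all $i$, so that $\omega(E,F)\le\sqrt6\,E/\delta_h$. Since $E\le\sqrt2\,|\phi-\pi^h\phi|_1\le Ch^k$, the first assertion follows from (4.12).

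The equations [2, (6.10)] of Method 5 read

$$\phi^h_\epsilon+\mu^h_\epsilon=\pi^h(\phi-w),\qquad\theta^h_\epsilon+a_1(\mu^h_\epsilon,w)=0,\qquad\phi^h_\epsilon+\theta^h_\epsilon\pi^hw-\epsilon\mu^h_\epsilon=\pi^h(\phi+w).$$

The first and third equations give $(1+\epsilon)\mu^h_\epsilon=(\theta^h_\epsilon-2)\pi^hw$. Since $a_1(\pi^hw,w)=1-\delta_h^2$, the second yields

$$1-\theta^h_\epsilon=\frac{\epsilon+\delta_h^2}{2+\epsilon-\delta_h^2}\ge\frac{\delta_h^2}2 .\qquad\square$$

For example, when $k=2$ and $\gamma=0.1$, the new method has order at least $1.9$, while Method 5 has order at most $0.2$ for every choice of $\epsilon$.

## 6. Concluding discussion

### 6.1. Comparison of the methods

Table 1 compares the new methods with their closest predecessors. None of the four requires a discrete inf-sup condition. In the unconstrained case, all four are computed from symmetric, positive definite systems.

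TABLE 1. *A dash means that the property fails or is not established by the corresponding analysis.*

| | Method 5 of [2] | Method of [8] | Step 1 only | Two-step method |
|---|:-:|:-:|:-:|:-:|
| multiplier eliminated | ✓ | – | ✓ | ✓ |
| no penalty error | – | ✓ | ✓ | ✓ |
| convex control constraints | – | ✓ | ✓ | ✓ |
| energy error $\le C(E+F)$ uniformly in $K_2$ | – | – | ✓ | ✓ |
| state residual $\le CE$ | – | – | – | ✓ |
| energy error $\le C(E+\sqrt{EF})$ | – | – | – | ✓ |

### 6.2. Practical issues and limitations

Like Method 5, our method assumes that the inner product of $\Lambda^*$ can be evaluated, as it can for first-order systems with $L^2$ residuals. Unlike Method 5, it needs the scaling (2.2) and a two-sided estimate of $\mathcal F(\phi^h_0)$. For the choice (3.3), this is an a posteriori estimate of a dual norm. For the choice (3.5), in the setting of [8], every quantity is an $L^2$ integral once a bound $c_*$ is known.

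Each application of $\lambda^h$ requires a symmetric, positive definite solve. Our bound for the condition numbers in Step 2 grows linearly with $t$, and we have not studied preconditioners for these systems.

The absolute constants refer to the energy norm. Passing to the norm of $\Phi\times\Theta$ introduces the factor $1+K_2^{-1/2}$ of Corollary 4.1. Finally, the optimality statement of Theorem 5.1 concerns the unconstrained case, the multiplier space of §3.1, and procedures satisfying (5.1). With control constraints we have proved the upper bounds (4.9)–(4.11), but no lower bound for a prescribed admissible set.
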